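# Primacy Without Forgetting: Continually Fine-tuned Softmax Attention Needs Exponentially Many Domains to Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

A single softmax attention layer can perform in-context regression on every orthonormal feature set in $\mathbb R^d$ at once. We determine how many training domains gradient descent needs to find such a layer, when each domain is a uniformly random set of $K$ orthonormal features. Joint training has a sharp threshold at $(3+2\sqrt2)\,d/(K-1)$ domains. Fine-tuning on one domain after another, to the same small tolerance, needs $e^{\Theta(d)}$ domains. This exponential gap occurs although forgetting is negligible or negative. We show that, for exponentially many stages, the attention matrix stays close to an explicit sum of projections in which the *earliest* domains have the largest weights. This law gives the loss on every past domain and on typical unseen domains. It also exhibits a domain on which the model copies the wrong label throughout. Tightening the tolerance gradually removes the gap without replay and attains the joint threshold. With a fixed budget of $N$ gradient steps per domain, the transition occurs at $d\,N^{0.460\ldots+o(1)}$ domains, so longer training on each domain delays generalization.

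## 1 Introduction

A transformer that learns in context should keep working when its input features change. Deng, Sow, Lin and Liang [1] studied this requirement for one softmax attention layer trained on $K$ orthonormal features. They computed its out-of-distribution (OOD) error and showed that it can be as bad as random guessing. They then fine-tuned the layer on a second feature set. Under a diagonal correlation assumption, they found that this never lowers the attention logits of the correct source features, so forgetting can be negative.

This finding suggests a way to obtain full OOD generalization: fine-tune on each new domain as it appears. The model class allows it, since a large multiple of the identity solves all domains simultaneously. If old domains are retained and new ones keep arriving, one may expect to reach such a model soon after the domains span $\mathbb R^d$.

We show that this expectation fails by an exponential factor, even for an isotropic stream. The loss, the gradient steps and the stopping rule are those of [1]. Our contributions are the following.

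1) We determine the attention matrix, in operator norm, through $e^{cd}$ stages of fine-tuning (Theorem 5.1). Domain $s$ enters with weight proportional to $e^{-(K-1)s/d}$. This gives an explicit forgetting curve (Corollary 5.2).

2) We prove that the number of stages at which the model fails on some domain is $e^{\Theta(d)}$ (Theorem 5.3). The learner does not observe these failures: after the first $O(d)$ stages, it never fails on an arriving domain.

3) We prove that joint training has a sharp threshold at $(3+2\sqrt2)d/(K-1)$ domains. A simple tolerance schedule attains this threshold sequentially, and no Lipschitz schedule improves on it (Theorem 5.4). We also find the exact exponent for a fixed budget of steps (Theorem 5.5).

The main difficulty lies in the late stages. There the model updates only on exponentially rare domains, and the current model decides which domains these are. A union bound allows the selected domains to align and reshape the spectrum. We show that they remain subgaussian after selection, with constants independent of $d$ (Lemma B.2).

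## 2 Related Work

**In-context learning and distribution shift.** The regression framework is due to Garg et al. [2], and convergence of softmax attention on one orthonormal feature set to Huang, Cheng and Liang [3]. The closest work is [1], which treats two domains. The effect of task diversity on OOD generalization was studied empirically in [4]. For linear attention trained on a mixture of task subspaces, [5] proves generalization to their span. Fine-tuning of linear attention is analyzed in [6], and forgetting within a single prompt in [7]. None of these works follows the weights along a stream of domains.

**Continual learning and primacy.** Evron et al. [8] showed that continual linear classification can converge to a solution other than the joint max-margin one, and suggested studying early stopping. Jung, Cho and Yun [9] proved that a fixed budget per task recovers the joint direction when finitely many tasks recur. Levinstein et al. [10] obtained optimal rates in continual linear regression by scheduling the regularization. These results concern convex losses on the training tasks. Our loss is nonconvex, and our guarantees concern all unseen domains. Harm from early training has been observed in experiments [11–13] and proved for a small ReLU network trained on two tasks [14]. We are not aware of an earlier exponential separation between sequential and joint training of attention.

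**Tools.** The limiting spectrum that appears below is known from exponentially weighted covariance estimation [15, 16], where recent samples have the largest weights. What is new is that gradient descent produces it, with time reversed, and then preserves it. Tracking a scalar order parameter follows the tradition of [17], and our upper bound uses Novikoff's perceptron argument [18].

## 3 Preliminaries

**In-context learning.** A *domain* is a matrix $U=[u_1,\dots,u_K]\in\mathbb R^{d\times K}$ with orthonormal columns, where $K\ge2$. Put $r=K-1$. As in [1], a prompt contains each feature $u_j$ equally often, with label $\langle\mathbf w,u_j\rangle$, where $\mathbf w\sim\mathcal N(0,I_d)$. The query is a uniformly chosen feature.

**Attention layer.** The parameter is the key–query matrix $Q\in\mathbb R^{d\times d}$. On query $u_k$, the prediction is $\sum_jp_j\langle\mathbf w,u_j\rangle$, where
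$$p=\operatorname{softmax}(Ze_k),\qquad Z=U^\top QU .$$
The diagonal and off-diagonal entries of $Z$ are the $\alpha$-type and $\beta$-type weights of [1]. Half the mean squared error on query $u_k$, and its average over queries, are
$$\ell_k(Z)=\tfrac12\,|\operatorname{softmax}(Ze_k)-e_k|^2,\qquad L(Z)=\frac1K\sum_k\ell_k(Z).$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

## 4 Continual Fine-tuning and OOD Generalization

**Training algorithm.** Fix a step size $\eta\in(0,1]$ and a tolerance $\epsilon\in(0,1/8]$. *Fine-tuning on $U$* runs gradient descent on $Q\mapsto L(U^\top QU)$ until $\max_k\ell_k\le\epsilon$. This is the stopping rule of [1], whose per-feature loss is $\ell_k/K$. No step is taken if the condition already holds.

Let $U_1,U_2,\dots$ be independent uniformly distributed (Haar) domains. Set $Q_0=0$, and let $Q_t$ be the result of fine-tuning $Q_{t-1}$ on $U_t$. Every stage terminates, by Lemma A.1.

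**Worst-case OOD margin.** We say that $Q$ *fails* on $U$ if $Z_{jk}\ge Z_{kk}$ for some $j\ne k$. In that case
$$\ell_k\ge\tfrac12\big((1-p_k)^2+p_j^2\big)\ge\tfrac14 .$$
Define
$$m(Q)=\min_U\min_{j\ne k}\,(Z_{kk}-Z_{jk}).$$
If $m(Q)\le0$, then $Q$ fails on some domain. If $m(Q)>0$, we call $Q$ *universal*. Each wrong feature then receives attention at most $e^{-m(Q)}$, so $\ell_k\le\frac{Kr}2e^{-2m(Q)}$ on every domain.

**Asymptotics.** The parameters $K,\eta,\epsilon$ are fixed as $d\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. Constants $C_K,c_K$ depend only on $K$. Other constants may depend on all fixed parameters.

## 5 Main Results

**Projections.** Let $\Pi=I_K-\frac1K\mathbf 1\mathbf 1^\top$ and $P_t=U_t\Pi U_t^\top$. Thus $P_t$ is the rank-$r$ projection onto the span of the differences of the features of domain $t$.

**Target margin.** If the correct logit exceeds each wrong logit by exactly $\mu$, the loss is
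$$\bar\ell(\mu)=\frac{Kr}{2(e^\mu+r)^2}.$$
Define $\lambda>0$ by $\bar\ell(\lambda)=\epsilon$, so that $\lambda=\frac12\log\frac1\epsilon+O_K(1)$. Put $\zeta=\eta\epsilon/\lambda$. This measures the last gradient step of a stage relative to the target, and it is small if either $\eta$ or $\epsilon$ is small.

### 5.1 Fine-tuning Dynamics and Forgetting

**Theorem 5.1 (Primacy law).** *For each $K$ there are $C_K,\zeta_K>0$ with the following property. Suppose $\zeta\le\zeta_K$, and put $\delta=C_K\zeta\log(1/\zeta)$. There is $c>0$ such that w.h.p., simultaneously for all $t\le e^{cd}$,*
$$\Big\|\frac{Q_t}\lambda-W_t\Big\|\le\delta,\qquad\text{where }\ W_t=\sum_{s=1}^te^{-rs/d}P_s .$$

The weights have a simple source. A new domain sees $Q$ almost only through $a=\operatorname{tr}Q/d$, and it starts with margin about $a$. Fine-tuning supplies the missing margin $\lambda-a$, which raises $a$ by $r(\lambda-a)/d$. Each domain therefore leaves less for its successors to learn.

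**Corollary 5.2 (Forgetting curve).** *In the setting of Theorem 5.1, w.h.p., for all $1\le s\le t\le e^{cd}$ and all $k$,*
$$\Big|\log\frac{\ell_k(U_s^\top Q_tU_s)}{\bar\ell\big(\lambda(1+e^{-rs/d}-e^{-rt/d})\big)}\Big|\le8\lambda\delta .$$
*For each such $t$, and all domains outside a set of Haar measure $e^{-cd}$, the loss of $Q_t$ is within the same factor of $\bar\ell(\lambda(1-e^{-rt/d}))$.*

The factor $e^{8\lambda\delta}$ tends to one as $\eta\epsilon\to0$. Hence no past domain rises appreciably above the tolerance. Early domains improve: the loss on the first domain falls from $\epsilon$ to order $\epsilon^2$.

### 5.2 OOD Generalization

Let $y_-=0.1585\ldots$ and $y_+=3.1461\ldots$ be the two roots of $y-\log y=2$. Put
$$b_*=\tfrac12\big[(\sqrt2-1)y_+-(\sqrt2+1)y_-\big]=0.4601\ldots,\qquad t_0=\Big\lfloor\frac dr\log\frac1\zeta\Big\rfloor .$$

**Theorem 5.3 (Exponentially many domains).** *Suppose $\zeta\le\zeta_K$. There are $c,C>0$ such that the following hold w.h.p.*

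1. *$m(Q_t)\le-\lambda/10$ for all $1\le t\le e^{cd}$.*
2. *$m(Q_t)=-\lambda(b_*+O(\delta))$ for all $t_0\le t\le e^{cd}$. Moreover, there is one domain and one query for which a fixed wrong feature receives attention at least $1-re^{-0.4\lambda}$ at all these stages.*
3. *The number of $t$ with $m(Q_t)\le0$ is at most $e^{Cd}$.*
4. *For every $t>t_0$, the model $Q_{t-1}$ does not fail on $U_t$.*

We make two remarks.

(1) For small $\epsilon$, the loss on the query in part 2 is close to $1$. Uniform attention has loss below $1/2$, so the model is worse than random guessing on this query.

(2) This failure differs from those in [1], where the logits of the query vanish. Here $W_t$ is positive definite, but its condition number is about $y_+/y_-\approx19.8$. Universality requires a condition number below $3+2\sqrt2$ (Lemma A.6).

### 5.3 Joint Training and Tolerance Schedules

Fix $\tau>0$ and let $n=\lfloor\tau d/r\rfloor$. *Joint training* runs gradient descent from zero, with step size $\eta$, on $\frac1n\sum_{t\le n}L(U_t^\top QU_t)$. It stops when all $n$ domains meet the tolerance. Call its output $Q^{\rm joint}$.

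A *schedule* is a Lipschitz function $\lambda(\cdot):[0,\tau]\to(0,\infty)$. Under a schedule, stage $t$ uses the tolerance $\bar\ell(\lambda(rt/d))$.

**Theorem 5.4 (Sharp threshold).** *Let $\tau_*=3+2\sqrt2$.*

1. *W.h.p., $Q^{\rm joint}$ is universal if $\tau>\tau_*$ and is not universal if $\tau<\tau_*$. For $\tau\ge1$, in probability,*
$$m(Q^{\rm joint})\to\lambda\Big(1-\frac{\sqrt{8\tau}}{1+\tau}\Big).$$
2. *Under the schedule $\lambda(\sigma)=\lambda\,\frac{1+\sigma}{1+\tau}$, w.h.p.,*
$$\|Q_n-Q^{\rm joint}\|\le2\eta\,\bar\ell\Big(\frac\lambda{1+\tau}\Big)(1+\sqrt\tau)^2+o(1).$$
*In particular, if $\tau>\tau_*$ and either $\eta$ or $\epsilon$ is small enough, then $Q_n$ is universal w.h.p.*
3. *If $\tau<\tau_*$, then for every schedule and all sufficiently small $\eta$, w.h.p. $Q_n$ is not universal.*

The learner in part 2 sees each domain once and stores none of them. It avoids the exponential delay by fitting early domains less accurately.

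### 5.4 A Fixed Budget per Domain

One can also drop the stopping rule. The delay is then polynomial in the budget, and $b_*$ is the exponent.

**Theorem 5.5.** *Suppose every stage takes exactly $N$ gradient steps. Then $m(Q_{\lfloor\tau d/r\rfloor})$ converges in probability to a number $m_N(\tau)$, and for every $b>0$,*
$$\lim_{N\to\infty}\frac{m_N(N^b)}{\frac12\log N}=b-b_* .$$

## 6 Conclusion

For one softmax attention layer, retaining all past domains and succeeding on all arriving ones does not imply OOD generalization. Fine-tuning to a fixed tolerance preserves the imprint of the first $O(d)$ domains for $e^{\Omega(d)}$ stages. Joint training, or a gradually tightened tolerance, gives a universal model after $O(d)$ domains.

**Limitations:** We treat one layer, fixed $K$, population gradients with balanced prompts, and Haar domains. Theorems 5.1 and 5.3 require small $\zeta$, and we do not identify the constant in $e^{\Theta(d)}$. After stage $t_0$ the failing domains are rare under the Haar measure, so they matter only when the distribution of domains itself shifts.

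## Appendix A. Supporting Lemmas

**Notation.** Define
$$\Gamma(Z)=Z-\eta\nabla L(Z),\quad f(\mu)=\frac{Ke^\mu}{(e^\mu+r)^3},\quad\Phi(\mu)=\mu+\eta f(\mu),\quad v(Z)=\max_k\log\frac{\ell_k(Z)}\epsilon .$$
For $\mu\ge0$ we have $f\le2\bar\ell/r$ and $|f'|\le2f<1$. Thus $\Phi$ is increasing and $2$-Lipschitz on $[0,\infty)$. On the same interval, $(\log\bar\ell)'\le-2/K$.

Since $U^\top U=I$, a gradient step on $Q$ replaces $Z$ by $\Gamma(Z)$. Hence
$$Q_t=Q_{t-1}+U_tR_tU_t^\top,$$
where $R_t$ is the total change of the logits during stage $t$, starting from $Z_t=U_t^\top Q_{t-1}U_t$. Put $a_t=\operatorname{tr}Q_t/d$. Stage $t$ is *active* if it takes at least one step, and *$\rho$-regular* if $\|Z_t-a_{t-1}I\|\le\rho$.

For any matrices $\Delta_s$, concatenating the $U_s$ into one matrix shows that
$$\Big\|\sum_sU_s\Delta_sU_s^\top\Big\|\le\max_s\|\Delta_s\|\cdot\Big\|\sum_sU_sU_s^\top\Big\|.\tag{1}$$

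**Lemma A.1.** *With $z=Ze_k$ and $p=\operatorname{softmax}(z)$,*
$$\partial_{z_k}\ell_k=-2p_k\ell_k,\qquad\partial_{z_j}\ell_k=p_j(p_j+p_k-|p|^2)\quad(j\ne k),\tag{2}$$
*and these derivatives sum to zero. Moreover:*

1. *$\log\ell_k$ and $v$ are $4$-Lipschitz in operator norm.*
2. *$\nabla L(aI+w\Pi)=-f(a+w)\Pi$.*
3. *In each column, a gradient step raises the correct logit and does not raise the maximum of the wrong logits. In particular, $a_t$ is nondecreasing.*
4. *Fine-tuning terminates from every initial $Z$.*

*Proof.* Formula (2) and part 2 follow by differentiation. For part 1, write $2\ell_k=(\sum_{j\ne k}p_j)^2+\sum_{j\ne k}p_j^2$, and note that each $\log p_j$ is $2$-Lipschitz in the maximum norm of $z$.

For part 3, let $z_i$ be the largest wrong logit. Then $|p|^2\le p_i+p_k$. By (2), a wrong logit $z_j$ rises by at most $p_j(p_i-p_j)\le z_i-z_j$.

For part 4, part 3 keeps $p_k$ bounded away from zero, and each step raises $z_k$ by $2\eta p_k\ell_k/K$. So either the values of $\ell_k$ are summable, or $z_k\to\infty$ while the wrong logits stay bounded above. In both cases $\ell_k\to0$. ∎

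**Lemma A.2.** *For each $\bar\lambda$ there are $C_0,\rho_0>0$ with the following property. Let $\mu\in(0,\bar\lambda]$, $a\ge0$ and $\|Z-aI\|\le\rho\le\rho_0$. Fine-tuning to tolerance $\bar\ell(\mu)$ changes $Z$ by $w\Pi+\Delta$, where $w\ge0$, $\|\Delta\|\le C_0\rho$ and*
$$(\mu-a)_+-C_0\rho\ \le\ w\ \le\ (\Phi(\mu)-a)_++C_0\rho .$$

*Proof.* Choose $N_0$ with $\Phi^{N_0}(0)\ge\bar\lambda+1$. The map $\Gamma$ is globally Lipschitz. By Lemma A.1(2), for $j\le N_0$,
$$\|\Gamma^j(Z)-aI-(\Phi^j(a)-a)\Pi\|\le C\rho .$$
Put $\rho'=2KC\rho$, and choose $\rho_0$ so that $\rho'\le1$. By Lemma A.1(1) and the bound on $(\log\bar\ell)'$, the stopping condition is false at step $j$ if $\Phi^j(a)<\mu-\rho'$. It is true if $\Phi^j(a)\ge\mu+\rho'$.

The stage therefore ends at some $J\le N_0$ with $\Phi^J(a)\ge\mu-\rho'$. If $J\ge1$, then also $\Phi^J(a)\le\Phi(\mu+\rho')\le\Phi(\mu)+2\rho'$. Take $w=\Phi^J(a)-a$. ∎

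**Lemma A.3 (Known facts about a Haar domain $U$).**

1. *If $A$ is deterministic and $\|A\|\le B$, then*
$$\mathbb P\big(\|U^\top AU-\tfrac{\operatorname{tr}A}dI\|>\rho\big)\le C_Ke^{-c_Kd\rho^2/B^2}.$$
2. *If $M$ is symmetric positive definite, then $T_MU=MU(U^\top M^2U)^{-1/2}$ has density*
$$q_M(U)=\det(M)^{-K}\det(U^\top M^{-2}U)^{-d/2}$$
*with respect to the Haar measure.*
3. *Let $\Psi$ be the standard normal distribution function, and let $\mathcal S_h$ be the $h$-neighborhood of a set $\mathcal S$ of domains in Frobenius distance. If $\mathbb P(\mathcal S)=\Psi(x)$, then $\mathbb P(\mathcal S_h)\ge\Psi(x+\frac h2\sqrt{d-2})$.*

Part 1 is concentration on $SO(d)$ [19], applied to each entry. Part 2 is from [20]. Part 3 is the isoperimetric inequality of [21] on $SO(d)$, which has Ricci curvature $(d-2)/4$, projected to the first $K$ columns.

For a unit vector $x$ and $M^2=I+xx^\top$, part 2 gives
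$$q_M(U)=2^{-K/2}\big(1-\tfrac12|U^\top x|^2\big)^{-d/2}\ge2^{-K/2}e^{d|U^\top x|^2/4}.\tag{3}$$

**Lemma A.4.**

1. *With probability at least $1-e^{-d}$, $\|\sum_{t\le n}U_tU_t^\top\|\le C_K(1+n/d)$.*
2. *Let $S=\sum_{t\le n}w_tP_t$ with deterministic $w_t\ge0$, and let $s\le n$. With probability at least $1-C_Ke^{-c_Kd\rho^2/B^2}$, either $\|S\|>B$ or*
$$\|U_s^\top SU_s-w_s\Pi-\tfrac{\operatorname{tr}S}dI\|\le\rho+rB/d .$$

*Proof.* By (3), $\mathbb Ee^{d|U^\top x|^2/4}\le2^{K/2}$. The unit sphere has a net $\mathcal N$ of size at most $9^d$ such that $\|A\|\le2\max_{x\in\mathcal N}x^\top Ax$ for all $A\succeq0$ [25]. Markov's inequality and a union bound give part 1.

For part 2, apply Lemma A.3(1) to $S-w_sP_s$. This matrix is independent of $U_s$ and has norm at most $\|S\|$. ∎

Write $\operatorname{eig}_+$ and $\operatorname{eig}_-$ for the largest and smallest eigenvalue.

**Lemma A.5.** *Let $w:[0,\tau]\to[0,\infty)$ be Lipschitz and not identically zero, and let $S=\sum_{t\le\tau d/r}w(rt/d)P_t$. Then $\operatorname{eig}_\pm(S)\to E_\pm(w)$ in probability, where*
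$$E_+(w)=\inf_{0<g<1/\max w}\Big\{\frac1g+\int_0^\tau\frac{w\,d\sigma}{1-gw}\Big\},\qquad E_-(w)=\sup_{g>0}\Big\{-\frac1g+\int_0^\tau\frac{w\,d\sigma}{1+gw}\Big\}.$$
*For $w=1$, the limits are $(\sqrt\tau+1)^2$ and $(\sqrt\tau-1)_+^2$. For $w(\sigma)=e^{-\sigma}$ and $\tau\ge1$, they are within $2e^{-\tau}$ of $y_\pm$.*

*Proof.* Realize $P_t=G_t(G_t^\top G_t)^{-1}G_t^\top$, where $G_t\in\mathbb R^{d\times r}$ has independent $\mathcal N(0,1/d)$ entries. Since $\max_t\|G_t^\top G_t-I\|\to0$ in probability, we may replace $S$ by $\sum_tw(rt/d)G_tG_t^\top$.

For positive $w$, the claim about this Gaussian matrix is classical. Its limiting spectral law has inverse Cauchy transform $g\mapsto1/g+\int w/(1-gw)$ [22]. The extreme points of the support are $E_\pm(w)$ [23], and there are no outlying eigenvalues [24]. For nonnegative $w$, add a positive constant to $w$ and let it tend to zero.

The case $w=1$ is elementary. For $w=e^{-\sigma}$, the integrals equal $\int_{e^{-\tau}}^1du/(1\mp gu)$. Replacing the lower limit by $0$ changes them by at most $2e^{-\tau}$. After the substitution $y=1/(1\mp g)$, both expressions become $y(1+\log y)/(y-1)$, with $y>1$ for $E_+$ and $0<y<1$ for $E_-$. The derivative is $(y-2-\log y)/(y-1)^2$, so the extrema occur at $y_\pm$. The values there are $y_\pm$. ∎

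**Lemma A.6.** *The function $m$ is $\sqrt2$-Lipschitz in operator norm. For symmetric $S$,*
$$m(S)=\tfrac12\big[(\sqrt2+1)\operatorname{eig}_-(S)-(\sqrt2-1)\operatorname{eig}_+(S)\big].$$

*Proof.* The value $m(Q)$ is the minimum of $(u-u')^\top Qu$ over orthonormal pairs $u,u'$. This gives the Lipschitz bound.

Write $\operatorname{eig}_\pm(S)=s\pm h$, with orthonormal eigenvectors $x_\pm$. Since $\|S-sI\|=h$, we have $m(S)\ge s-\sqrt2h$. Now take
$$u=\cos\tfrac\pi8\,x_-+\sin\tfrac\pi8\,x_+,\qquad u'=-\sin\tfrac\pi8\,x_-+\cos\tfrac\pi8\,x_+ .$$
Then $u^\top Su=s-h/\sqrt2$ and $u'^\top Su=h/\sqrt2$, so equality holds. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 The First $O(d)$ Stages

**Lemma B.1.** *Fix a schedule on $[0,\tau]$. Let $a(\cdot)$ solve $a'=(\lambda(\sigma)-a)_+$ with $a(0)=0$. Put $w=a'$ and $\xi=\max_\sigma\eta f(\lambda(\sigma))$. W.h.p., uniformly in $t\le\tau d/r$,*
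$$\Big\|Q_t-\sum_{s\le t}w(rs/d)P_s\Big\|\le\xi(1+\sqrt\tau)^2+o(1),\qquad a_t\ge a(rt/d)-o(1).$$

*Proof.* Let $\rho=d^{-1/4}$ and $\lambda_t=\lambda(rt/d)$, and work on the event of Lemma A.4(1). If all stages before $t$ are $\rho$-regular, then Lemma A.2 and (1) give $\|Q_{t-1}\|\le B$ for a constant $B$. By Lemma A.3(1), the probability that $\|Q_{t-1}\|\le B$ and stage $t$ is not regular is at most $Ce^{-c\sqrt d}$. So w.h.p. all stages are regular.

Lemma A.2 now gives $R_t=w_t\Pi+O(\rho)$. Therefore
$$Q_t=\sum_{s\le t}w_sP_s+O(\rho),\qquad a_t=a_{t-1}+\tfrac rd\,(w_t+O(\rho)).$$
The map $H_t(x)=x+\frac rd(\lambda_t-x)_+$ is nondecreasing and $1$-Lipschitz. The bounds on $w_t$ imply
$$a_t\ge H_t(a_{t-1})-O(\rho/d),\qquad a_t-\xi\le H_t(a_{t-1}-\xi)+O(\rho/d).$$
Let $\bar a_t=H_t(\bar a_{t-1})$ with $\bar a_0=0$. By induction,
$$\bar a_t-O(\rho)\le a_t\le\bar a_t+\xi+O(\rho).$$
The sequence $\bar a_t$ is Euler's scheme for $a(\cdot)$, so $\bar a_t=a(rt/d)+o(1)$. Substituting into Lemma A.2 gives $|w_t-w(rt/d)|\le\xi+o(1)$. Finally, $\|\sum_sP_s\|\le(1+\sqrt\tau)^2+o(1)$ by Lemma A.5. ∎

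### B.2 Domains That Trigger an Update

For a fixed $Q$, let $\mathcal A=\{U:v(U^\top QU)>0\}$ be the set of domains that trigger an update.

**Lemma B.2 (Selection preserves subgaussianity).** *Fix $B,\beta>0$. There is $c_1>0$ such that the following holds for large $d$. Suppose that $\|Q\|\le B$, that $a=\operatorname{tr}Q/d\ge0$, and that $A=\frac12(Q+Q^\top)-aI$ satisfies $\operatorname{tr}A^2\ge\beta d$. Then for every unit vector $x$,*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{d|U^\top x|^2/4}\big]\le3\cdot2^K\,\mathbb P(\mathcal A)+e^{-c_1d}.$$

*Proof.* Let $\theta=1/(288B)$, and define a smoothed indicator
$$\psi(U)=\min\{1,\exp(\theta d\,v(U^\top QU))\}\ \ge\ \mathbf 1_{\mathcal A}(U).$$
Put $\mathcal M=\sup_{|x|\le1}\mathbb E[\psi\,e^{d|U^\top x|^2/4}]$. It suffices to show that $\mathcal M\le2^K\mathbb E\psi$ and that $\mathbb E\psi\le3\mathbb P(\mathcal A)+e^{-cd}$.

**Step 1: $\mathcal M\le2^K\mathbb E\psi$.** Fix a unit vector $x$, and let $M=I+(\sqrt2-1)xx^\top$, so that $M^2=I+xx^\top$. By (3),
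$$\mathbb E\big[\psi\,e^{d|U^\top x|^2/4}\big]\le2^{K/2}\,\mathbb E\,\psi(T_MU).$$
The vectors $x_1=x$, $x_2=Qx/B$ and $x_3=Q^\top x/B$ lie in the unit ball. Let $Y=\sum_i|U^\top x_i|^2$. Expanding $MQM$ gives
$$\|U^\top MQMU-U^\top QU\|\le BY .$$
The matrix $(U^\top M^2U)^{-1/2}$ is a contraction within $\frac12|U^\top x|^2$ of $I$, and $\|MQM\|\le2B$. Hence the logits of $T_MU$ and $U$ differ by at most $3BY$. By Lemma A.1(1),
$$\psi(T_MU)\le\psi(U)\,e^{12B\theta dY}=\psi(U)\,e^{dY/24}.$$
Hölder's inequality for the measure $\psi\,dU$, with exponents $2,6,6,6$, gives $\mathbb E[\psi e^{dY/24}]\le(\mathcal M\,\mathbb E\psi)^{1/2}$. The supremum defining $\mathcal M$ is finite and may be restricted to unit vectors. So $\mathcal M\le2^{K/2}(\mathcal M\,\mathbb E\psi)^{1/2}$, which proves the claim.

**Step 2: a small deformation raises the loss.** Now let $M=I-hA$, where $h=h_0/d$ and $h_0=K\log4/(\theta\beta)$. Put $\beta'=\operatorname{tr}A^2/d\ge\beta$, and note that $\operatorname{tr}(AQ)=\operatorname{tr}A^2$. For a small constant $\rho$, call $U$ *typical* if
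$$\|U^\top QU-aI\|\le\rho,\qquad\|U^\top(AQ+QA)U-2\beta'I\|\le\rho .$$
Then also $\|U^\top AU\|\le\rho$. By Lemma A.3(1), $U$ is atypical with probability $\pi_0\le e^{-cd}$.

For typical $U$ with logits $Z$, the logits of $T_MU$ are
$$Z'=Z-hU^\top(AQ+QA)U+h\big(U^\top AU\,Z+Z\,U^\top AU\big)+O(h^2).$$
Thus $Z'=Z-2h\beta'I+\Delta$, with $\|\Delta\|\le(1+2B)h\rho+O(h^2)$.

Along the segment $Z-sI$, $0\le s\le2h\beta'$, every column has $p_k\ge1/(2K)$, because $a\ge0$ and $\rho$ is small. By (2), $\frac{d}{ds}\log\ell_k(Z-sI)=2p_k\ge1/K$. For small $\rho$ and large $d$, it follows that
$$\theta d\,\big(v(Z')-v(Z)\big)\ge\theta d\Big(\frac{2h\beta}K-4\|\Delta\|\Big)>\frac{\theta h_0\beta}K=\log4 .\tag{4}$$

**Step 3: the deformation nearly preserves the measure.** Since $\operatorname{tr}A=0$, expanding the density gives
$$\log q_M(U)=-h_0\operatorname{tr}(U^\top AU)+O(1/d).$$
So $q_M$ is bounded by a constant everywhere. It is at most $2$ on typical $U$, provided $h_0K\rho\le1/2$. Hence, for any function $0\le\phi\le1$,
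$$\mathbb E\,\phi(T_MU)\le2\,\mathbb E\phi+C\pi_0.\tag{5}$$

Let $I_1=\mathbb E[\psi\,\mathbf 1_{\{\psi<1/4\}}]$ and $I_2=\mathbb P(\psi\ge1/4)$. By (4), typical $U$ satisfy $\psi(T_MU)\ge\min\{1,4\psi(U)\}$. Taking $\phi=\psi$ in (5) gives
$$4I_1+I_2\le2(I_1+I_2)+C\pi_0,\qquad\text{so}\qquad I_1\le I_2/2+C\pi_0 .$$
By (4) again, typical $U$ with $\psi(U)\ge1/4$ have $T_MU\in\mathcal A$. Taking $\phi=\mathbf 1_{\mathcal A}$ gives $I_2\le2\mathbb P(\mathcal A)+C\pi_0$. Therefore $\mathbb E\psi\le I_1+I_2\le3\mathbb P(\mathcal A)+C\pi_0$. ∎

### B.3 The Exponentially Long Phase

Apply Lemma B.1 to the constant schedule, with $\tau=\log(1/\zeta)$. Here $w(\sigma)=\lambda e^{-\sigma}$ and $\xi\le2\eta\epsilon$. W.h.p.,
$$\max_{t\le t_0}\|Q_t/\lambda-W_t\|\le9\zeta\log(1/\zeta),\qquad a_{t_0}\ge\lambda-\eta\epsilon-o(1).\tag{6}$$
Lemma A.5 gives $\|W_{t_0}\|\le3.2$ w.h.p. Lemma A.4(2) gives $\operatorname{tr}(P_sW_{t_0})=r(e^{-rs/d}+\operatorname{tr}W_{t_0}/d)+o(1)$, uniformly in $s\le t_0$. Summing with weights $e^{-rs/d}$ shows that the variance of the eigenvalues of $W_{t_0}$ tends to $(1-\zeta^2)/2$.

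Condition on a history up to $t_0$ with these properties. Put $D=3\cdot2^K$ and $C_1=120(1+K^2\log D)$. If $\zeta_K$ is small, then every $Q$ within $C_1\eta\epsilon=C_1\zeta\lambda$ of $Q_{t_0}$ satisfies the hypotheses of Lemma B.2, with $B=4\lambda$ and $\beta=\lambda^2/4$.

Let $\mathcal T$ be the first $t>t_0$ with $\|Q_t-Q_{t_0}\|>C_1\eta\epsilon$, and let $T=\min\{\mathcal T,\lfloor e^{cd}\rfloor\}$. We show that $\mathcal T>e^{cd}$ w.h.p. when $c$ is small.

**There are few active stages.** Fix a constant $\rho\le\min\{\rho_0,1/4\}$ with $2C_0\rho\le\eta\epsilon$ and $2K\rho\le\eta\epsilon$. By Lemma A.3(1), for small $c$, w.h.p. every stage in $(t_0,T]$ is $\rho$-regular. An active regular stage has three properties:

- $a_{t-1}\le\lambda+2K\rho\le\lambda+\eta\epsilon$, since otherwise the stopping condition would already hold.
- $\|R_t\|\le(\Phi(\lambda)-a_{t_0})_++2C_0\rho\le5\eta\epsilon$, by Lemma A.2 and (6).
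- $\operatorname{tr}R_t\ge\eta\epsilon/K^2$, by (2), since some column starts with $\ell_k>\epsilon$ and $p_k\ge1/(2K)$.

The first and third properties, together with (6), show that $(t_0,T]$ contains at most $3K^2d$ active stages.

**The active domains do not align.** Let $\chi_t$ be the indicator that stage $t$ is active. For a unit vector $x$, put
$$X_t=\chi_t\big(d\,|U_t^\top x|^2/4-\log D\big).$$
The event $\{t\le T\}$ is determined by the past. On this event, let $\pi_t$ be the conditional probability that stage $t$ is active. Lemma B.2 gives
$$\mathbb E[e^{X_t}\mid U_1,\dots,U_{t-1}]\le(1-\pi_t)+\pi_t+e^{-c_1d}.$$
For $c<c_1$, it follows that $\mathbb E\exp(\sum_{t_0<t\le T}X_t)\le2$.

By Markov's inequality, with probability at least $1-2\cdot9^de^{-3d}$, this sum is at most $3d$ for every $x$ in the net $\mathcal N$. Combined with the count of active stages, this yields
$$\Big\|\sum_{t_0<t\le T}\chi_tU_tU_t^\top\Big\|\le24(1+K^2\log D).$$
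By (1), $\|Q_t-Q_{t_0}\|\le C_1\eta\epsilon$ for all $t_0\le t\le T$, including $t=T$. Hence $\mathcal T>e^{cd}$.

**Completing the proof.** Split the stages after $t_0$ into blocks of length $\lceil d/r\rceil$, and apply Lemma A.4(1) to each block. The weights in the $j$-th block, $j\ge0$, are at most $\zeta e^{-j}$. Thus, w.h.p., for all $t_0\le t\le e^{cd}$,
$$\|Q_t-Q_{t_0}\|\le C_1\zeta\lambda,\qquad\|W_t-W_{t_0}\|\le C_K\zeta .\tag{7}$$
The theorem follows from (6) and (7). ∎

### B.4 Proof of Corollary 5.2

We have $\operatorname{tr}W_t/d=1-e^{-rt/d}+O(1/d)$, and w.h.p. $\|W_t\|\le4$ for all $t\le e^{cd}$. Apply Lemma A.4(2) with $\rho=\delta/2$ to all pairs $s\le t\le e^{cd}$, decreasing $c$ if necessary. With Theorem 5.1, this gives
$$\|U_s^\top Q_tU_s-\lambda e^{-rs/d}\Pi-\lambda(1-e^{-rt/d})I\|\le2\lambda\delta .$$
Now use Lemma A.1(1) and the identity $\ell_k(aI+w\Pi)=\bar\ell(a+w)$. For an unseen domain, use Lemma A.3(1) in place of Lemma A.4(2). ∎

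## Appendix C. Proof of Theorem 5.3

### C.1 Lower Bound

If $1\le t<d/r$, then $W_t$ is singular and $\operatorname{eig}_+(W_t)\ge e^{-r/d}$. Lemma A.6 gives $m(W_t)\le-0.2$.

If $d/r\le t\le e^{cd}$, then $W_t\succeq e^{-1}\sum_{s\le d/r}P_s$, so $\operatorname{eig}_+(W_t)\ge4/e-o(1)$. Monotonicity of $W_t$, Lemma A.5 and (7) give $\operatorname{eig}_-(W_t)\le y_-+O(\delta)$. Hence
$$m(W_t)\le\tfrac12\big[(\sqrt2+1)y_--(\sqrt2-1)\tfrac4e\big]+O(\delta)\le-0.113+O(\delta).$$
Part 1 follows from Theorem 5.1 when $\zeta_K$ is small.

For $t_0\le t\le e^{cd}$, the bounds (6) and (7) give $\|Q_t/\lambda-W_{t_0}\|=O(\delta)$. Also $\operatorname{eig}_\pm(W_{t_0})=y_\pm+O(\zeta)$. Lemma A.6 gives the formula in part 2.

Take the pair $u,u'$ from that lemma for $S=W_{t_0}$, and complete it to a domain. For the query $u$, the logits of $Q_t/\lambda$ are, up to $O(\delta)$,

- $1.056\ldots$ for the wrong feature $u'$,
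- $0.596\ldots$ for the correct feature $u$,
- $0$ for all other features.

This proves the bound on the attention.

### C.2 Upper Bound

Beyond $e^{cd}$ stages we no longer have a constant bound on the operator norm. The next lemma needs only the Frobenius norm. Let $\mathcal F$ be the set of domains on which $Q$ fails. Since $\epsilon\le1/8$, we have $v\ge\log2$ on $\mathcal F$.

**Lemma C.1.** *Fix $F,\alpha>0$. There is $C$ such that, for large $d$ and every $Q$ with $\|Q\|_F\le F\sqrt d$ and $\operatorname{tr}Q/d\ge\alpha$:*

1. *$\mathbb P(\mathcal F)\le d^{-2}\,\mathbb P(\mathcal A)$.*
2. *If $m(Q)\le0$, then $\mathbb P(\mathcal A)\ge e^{-Cd}$.*

*Proof.* Write $U=G(G^\top G)^{-1/2}$, where $G\in\mathbb R^{d\times K}$ has independent $\mathcal N(0,1/d)$ entries.

(1) Let $Q^\circ=Q-(\operatorname{tr}Q/d)I$. Failure requires $\|U^\top Q^\circ U\|\ge\alpha/2$. Outside an event of probability $e^{-cd}$, we have $G^\top G\succeq I/2$. Each entry of $G^\top Q^\circ G$ is a centered quadratic form in standard Gaussians, whose matrix has Frobenius norm at most $F/\sqrt d$. The Hanson–Wright inequality [25] therefore gives $\mathbb P(\mathcal F)\le e^{-c\sqrt d}$.

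We may assume that $\mathbb P(\mathcal F)>0$. Write $\mathbb P(\mathcal F)=\Psi(-x)$, so that $x\ge cd^{1/4}$. The function $U\mapsto v(U^\top QU)$ is $8F\sqrt d$-Lipschitz. Thus $\mathcal A$ contains the neighborhood of $\mathcal F$ of radius $1/(16F\sqrt d)$. By Lemma A.3(3), for a constant $y>0$,
$$\mathbb P(\mathcal A)\ge\Psi(-x+y)\ge e^{xy-y^2/2}\,\Psi(-x)\ge d^2\,\mathbb P(\mathcal F).$$

(2) Choose $U_*\in\mathcal F$, with logits $Z_*$. Let $G'=sU_*+G$ for a constant $s\ge1$. By Chebyshev's inequality, with probability at least $1/2$,
$$G'^\top G'=(1+s^2)I+O(s/\sqrt d),\qquad G'^\top QG'=s^2Z_*+O(s),$$
where the implied constants depend only on $K$ and $F$. Since $\|Z_*\|\le F\sqrt d$, the domain $G'(G'^\top G')^{-1/2}$ then has logits
$$\frac{s^2}{1+s^2}Z_*+O(1/s).$$
Positive scaling preserves failure. So for large $s$, Lemma A.1(1) shows that this domain lies in $\mathcal A$.

The likelihood ratio of $G'$ with respect to $G$ has second moment $e^{Ks^2d}$. The Cauchy–Schwarz inequality gives $\frac14\le\mathbb P(\mathcal A)\,e^{Ks^2d}$. ∎

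We now prove parts 3 and 4. Condition on a history with $\|Q_{t_0}\|\le4\lambda$ and $a_{t_0}\ge\lambda/2$, which occurs w.h.p. Let $\mathcal T'$ be the first $t>t_0$ such that $Q_{t-1}$ fails on $U_t$.

Consider any gradient step in a stage $t\in(t_0,\mathcal T')$. By Lemma A.1(3), the correct logit is the largest in every column. Thus $p_k\ge1/K$, and by (2) the step raises $\operatorname{tr}Q$ by at least $2\eta\epsilon/K^2$. Also $0\le\partial_{z_j}\ell_k\le p_j\le e^{-(z_k-z_j)}$ for $j\ne k$, so
$$-\langle z,\nabla_z\ell_k\rangle=\sum_{j\ne k}(z_k-z_j)\,\partial_{z_j}\ell_k\le r/e .$$
Since the gradient is bounded, the step raises $\|Q\|_F^2$ by at most $C_K$. After $J$ such steps,
$$\frac{2\eta\epsilon}{K^2}\,J\le\operatorname{tr}Q\le\sqrt d\,\|Q\|_F\le\sqrt{d\,(16\lambda^2d+C_KJ)} .$$
Hence $J=O(d)$. Consequently $(t_0,\mathcal T']$ contains $O(d)$ active stages, and Lemma C.1 applies to $Q_{t-1}$ for every $t$ in this range.

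Sum the two bounds of that lemma over $t\in(t_0,\mathcal T']$ and take expectations. This gives
$$\mathbb P(\mathcal T'<\infty)\le d^{-2}\,O(d),\qquad\mathbb E\,\#\{t\in(t_0,\mathcal T']:m(Q_{t-1})\le0\}\le e^{Cd}\,O(d).$$
The first bound is part 4. Together with Markov's inequality, the two bounds give part 3 with a larger $C$. ∎

## Appendix D. Proof of Theorem 5.4

**Joint training.** Let $S=\sum_{t\le n}P_t$ and $\rho=d^{-1/4}$. By Lemma A.4, w.h.p. $\|\sum_tU_tU_t^\top\|=O(1)$, and $U_t^\top SU_t=\Pi+\tau I+O(\rho)$ for all $t\le n$.

Let $Q^{(j)}$ be the iterates of joint training. Define
$$\nu_0=0,\qquad\nu_{j+1}=\nu_j+\frac\eta n f\big((1+\tau)\nu_j\big).$$
The sequence $(1+\tau)\nu_j$ has increments $O(1/n)$ and passes $\lambda+1$ within $O(n)$ steps. Put $D_j=\|Q^{(j)}-\nu_jS\|$. During these steps, Lemma A.1(2), the Lipschitz continuity of $\nabla L$ and (1) give
$$D_{j+1}\le D_j+\frac Cn(D_j+\rho).$$
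Hence $D_j=O(\rho)$, and every domain has logits $\nu_j(\Pi+\tau I)+O(\rho)$. As in Lemma A.2, training stops when $(1+\tau)\nu_j=\lambda+O(\rho)$. Therefore
$$Q^{\rm joint}=\frac\lambda{1+\tau}S+O(\rho).\tag{8}$$

By Lemmas A.5 and A.6, $m(S)$ converges in probability to
$$\kappa(\tau)=\tfrac12\big[(\sqrt2+1)(\sqrt\tau-1)_+^2-(\sqrt2-1)(\sqrt\tau+1)^2\big].$$
This is negative for $\tau\le1$ and equals $1+\tau-\sqrt{8\tau}$ for $\tau\ge1$. It changes sign only at $\tau_*$. This proves part 1.

**The linear schedule.** In Lemma B.1 we now have $a(\sigma)=\lambda\sigma/(1+\tau)$, so $w\equiv\lambda/(1+\tau)$. Also $\xi\le2\eta\,\bar\ell(\lambda/(1+\tau))$. Comparison with (8) proves part 2.

**Other schedules.** For any schedule, let $\bar w=a(\tau)/\tau>0$ be the mean of $w$. The function $w/(1-gw)$ is convex in $w$, and $w/(1+gw)$ is concave. Jensen's inequality gives $E_+(w)\ge E_+(\bar w)$ and $E_-(w)\le E_-(\bar w)$. By Lemmas A.5, A.6 and B.1, w.h.p.
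$$m(Q_n)\le\bar w\,\kappa(\tau)+\sqrt2\,\xi(1+\sqrt\tau)^2+o(1).$$
For $\tau<\tau_*$, the first term is negative and independent of $\eta$, while $\xi\le\eta$. This proves part 3. ∎

## Appendix E. Proof of Theorem 5.5

**The limit $d\to\infty$.** Let $\omega(a)=\Phi^N(a)-a$. This function is positive, bounded and Lipschitz on $[0,\infty)$. Since $\Gamma^N$ is Lipschitz, a $\rho$-regular stage has $R_t=\omega(a_{t-1})\Pi+O(\rho)$.

As in Lemma B.1, w.h.p. all stages up to $n=\lfloor\tau d/r\rfloor$ are $d^{-1/4}$-regular. By the discrete Grönwall inequality, $a_t=a(rt/d)+o(1)$, where now $a'=\omega(a)$ and $a(0)=0$. Thus
$$Q_n=\sum_{t\le n}\omega\big(a(rt/d)\big)P_t+o(1).$$
Apply Lemmas A.5 and A.6, and change variables from $\sigma$ to $a$. The limit $m_N(\tau)$ exists and equals $\frac12[(\sqrt2+1)E_--(\sqrt2-1)E_+]$, where
$$E_+=\inf_g\Big\{\frac1g+\int_0^{a(\tau)}\frac{da}{1-g\omega(a)}\Big\},\qquad E_-=\sup_g\Big\{-\frac1g+\int_0^{a(\tau)}\frac{da}{1+g\omega(a)}\Big\},\tag{9}$$
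and $g$ ranges as in Lemma A.5.

**The limit $N\to\infty$.** Put $\Lambda=\frac12\log N$. In the rest of the proof, constants do not depend on $N$.

For $\mu\ge0$ we have $f(\mu)\asymp e^{-2\mu}$. So $e^{2\Phi(\mu)}-e^{2\mu}$ lies between two positive constants. Summing over $N$ steps gives, uniformly in $a\ge0$,
$$\omega(a)=\tfrac12\log\big(1+\Theta(e^{2(\Lambda-a)})\big)=(\Lambda-a)_++O(1).$$
For $a_1\ge\Lambda$, the first expression yields
$$\int_0^{a_1}\frac{da}{\omega(a)}=O(\Lambda)+\Theta\big(e^{2(a_1-\Lambda)}-1\big).$$
This integral equals $\tau$ at $a_1=a(\tau)$. For $\tau=N^b$, we conclude that $a(\tau)=(1+b)\Lambda+O(1)$.

In (9), substitute $a=\Lambda x$, replace $g$ by $g/\Lambda$, and divide by $\Lambda$. The expressions in braces converge locally uniformly to
$$b\pm\frac1g+\int_0^1\frac{du}{1\mp gu},$$
on $(0,1)$ for $E_+$ and on $(0,\infty)$ for $E_-$. By the proof of Lemma A.5, the extrema of these limits are $b+y_\pm$.

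The extrema converge as well. For $E_+$, the functions are convex and the limit has a unique interior minimizer. For $E_-$, the expression is at most $1+b-1/g+o(1)$, which excludes small $g$. For $g\ge g_1$ it is at most $b+g_1^{-1}\log(1+g_1)+o(1)$, which is below $b+y_-$ when $g_1$ is large.

Therefore $E_\pm/\Lambda\to b+y_\pm$, and $m_N(N^b)/\Lambda\to b-b_*$. ∎
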